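\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=165mm,hcentering,vmargin={22mm,27mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,colonequals,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fF}{\mathfrak{F}}
\newcommand{\ordo}{\mathcal{O}}
\newcommand{\BNL}{\mathrm{BNL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}

\title{Square-root node bounds for translating\\ Boolean networks into neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ahvonen, Heiman and Kuusisto translate a Boolean network with $n$ variables and rules of total size $s$ into a floating-point neural network with $\ordo(s)$ nodes. We study how far this number can be lowered in their model, where the format is fixed, arithmetic saturates and sums are computed pairwise. Our constructions work for a class of activation functions that contains ReLU, Heaviside and the identity. If the rules have bounded alternation depth, for example if they are in disjunctive normal form (DNF), then $\ordo(\sqrt{ns})$ nodes suffice, with three rounds per simulated step. For arbitrary rules, $\ordo(n^{1/5}s^{4/5+\varepsilon})$ nodes suffice with constant delay, and $\ordo(n+\sqrt{s\log n})$ nodes suffice with polynomial delay. For $n\le s\le 2^{\sqrt n}$ the last bound is optimal, whatever the delay and already for DNF rules. The saving at constant delay comes from the errors made inside sums. If sums are instead accumulated exactly, then under the non-uniform Strong Exponential Time Hypothesis the product of the number of nodes and the delay cannot be bounded by $s^{1-\varepsilon}\poly(n)$, even for DNF rules. Under that hypothesis, inexact addition thus saves a nearly quadratic number of neurons.
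\end{abstract}

\section{Introduction}

This article concerns the number of neurons that a recurrent neural network needs in order to simulate a Boolean network. We work in the framework of Ahvonen, Heiman and Kuusisto \cite{AHK}. There a Boolean network is a program of \textbf{Boolean network logic} ($\BNL$), that is, a list of rules $X_i\colonminus\psi_i$ that update $n$ Boolean predicates in parallel. A neural network is a weighted directed graph over a floating-point format. Each node adds its weighted inputs along a balanced binary tree, rounding and saturating after every addition, and then applies a bias and an activation function. A network is equivalent to a program with \emph{delay} $T$ if it produces the same outputs while spending $T$ rounds on each round of the program.

By \cite[Theorem~5.2]{AHK}, a program of size $s$ and depth $d$ has an equivalent network with $\ordo(s)$ nodes and delay $\ordo(d)$. Each connective gets a constant number of nodes. A network with $N$ nodes has room for $N^2$ weights, so one may hope to store the program in about $\sqrt{s}$ nodes. It is less clear that such a network could also \emph{run} the program quickly. In a constant number of rounds it applies its activation function only about $\sqrt s$ times, while the program has $s$ connectives to evaluate.

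We show that it can, provided that conjunctions and disjunctions alternate a bounded number of times in the rules and that $n$ is small compared with $s$. The connectives are evaluated by the additions inside the nodes. Unless stated otherwise, the format is arbitrary but fixed. The activation function can be any \emph{admissible} one (see Section~\ref{sec:nn}), such as $\ReLU$, the Heaviside function or the identity.

\smallskip\noindent
\textbf{Theorem~\ref{thm:three}.} \emph{For any admissible $\alpha$, a $\BNL$-program with $n$ predicates, size $s$ and alternation depth $a$ has an equivalent $\alpha$-network with $\ordo(2^a\sqrt{ns})$ nodes, $\ordo(4^as)$ edges and delay $3$.}
\smallskip

The proof uses saturation. For rules in disjunctive normal form (DNF), ordinary rounding can take its place if the format is binary and large enough in terms of $n$ and $s$ (Theorem~\ref{thm:round}). With no bound on alternation, we still obtain constant delay, and a polynomial saving whenever $s\ge n^{1+\Omega(1)}$.

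\smallskip\noindent
\textbf{Theorem~\ref{thm:general}.} \emph{For any admissible $\alpha$ and any fixed $\varepsilon>0$, a $\BNL$-program with $n$ predicates and size $s$ has an equivalent $\alpha$-network with $\ordo(n^{1/5}s^{4/5+\varepsilon})$ nodes and delay $\ordo(1)$.}
\smallskip

When the delay is unrestricted, we find the worst-case number of nodes up to a constant factor.

\smallskip\noindent
\textbf{Theorems~\ref{thm:upper} and~\ref{thm:lower}} (for programs)\textbf{.} \emph{For any admissible $\alpha$, a $\BNL$-program with $n\ge2$ predicates and size $s$ has an equivalent $\alpha$-network with $\ordo(n+\sqrt{s\log n})$ nodes and delay polynomial in $s$. For $n\le s\le2^{\sqrt n}$ this number of nodes is optimal, even for DNF rules, arbitrary activation functions and arbitrary delay.}
\smallskip

In this range, Theorem~\ref{thm:three} is therefore optimal for DNF rules up to a factor $\ordo(\sqrt{n/\log n})$, and its exponent of $s$ cannot be lowered. We also prove the tight bound $\Theta(n+\sqrt{s\log s})$, in the same range, for the self-feeding circuits of \cite{AHK} with bounded fan-in. There our delay is exponential.

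Finally, we ask whether inexact addition is needed at constant delay. Call a network \emph{exactly summing} if each node adds its weighted inputs exactly and rounds only the total. The networks built in \cite[Theorem~5.2]{AHK} have in-degree at most $2$, so they can be read in this way. For such networks the exponent $1$ of that theorem is optimal at small delay, assuming the non-uniform Strong Exponential Time Hypothesis (SETH).

\smallskip\noindent
\textbf{Theorem~\ref{thm:seth}.} \emph{Let $\varepsilon,c>0$. Suppose that every DNF program with $n$ predicates and size $s$ has an equivalent exactly summing network with $N$ nodes and delay $T$, where $NT\le cn^cs^{1-\varepsilon}$. Then non-uniform SETH is false. If the network and $T$ are computable from the program in polynomial time, then SETH is false.}
\smallskip

The programs in the proof have $n=(\log s)^{\ordo(1)}$, so Theorem~\ref{thm:three} handles them with $s^{1/2+o(1)}$ nodes and delay $3$. As a by-product, SETH implies that a floating-point matrix product with pairwise sums cannot be reproduced bit for bit in truly subcubic time (Corollary~\ref{cor:cons}). Table~\ref{tab} collects the bounds for programs.

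\begin{table}[ht]
\centering\small
\caption{Bounds for programs with $n$ predicates, size $s$ and depth $d$.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|l|}
\hline
\textbf{Programs}&\textbf{Sums}&\textbf{Nodes}&\textbf{Delay}&\textbf{Reference}\\\hline
all&either&$\ordo(s)$&$\ordo(d)$&\cite{AHK}\\\hline
alternation depth $a$&pairwise&$\ordo(2^a\sqrt{ns})$&$3$&Theorem~\ref{thm:three}\\\hline
all&pairwise&$\ordo(n^{1/5}s^{4/5+\varepsilon})$&$\ordo(1)$&Theorem~\ref{thm:general}\\\hline
all&either&$\ordo(n+\sqrt{s\log n})$&$\poly(s)$&Theorem~\ref{thm:upper}\\\hline
DNF, $n\le s\le 2^{\sqrt n}$&either&$\Omega(n+\sqrt{s\log n})$&any&Theorem~\ref{thm:lower}\\\hline
DNF (non-uniform SETH)&exact&\multicolumn{2}{c|}{product not $s^{1-\varepsilon}\poly(n)$}&Theorem~\ref{thm:seth}\\\hline
\end{tabular}
\end{table}

\textbf{Related work.}
Square roots are familiar from the node complexity of threshold networks. See Nechiporuk \cite{Nech} and Horne and Hush \cite{HH94} for arbitrary Boolean functions, and \cite{HH96,Indyk} for finite automata. Those bounds are in terms of the size of a full truth table or transition table, which for us is exponential in $n$. Section~\ref{sec:opt} uses their technique of storing a table in the weights, and applies it to the text of the program. For circuits we combine it with Shalunov's space bound \cite{Shal}, which builds on \cite{W25,CM}. Recently Li, Reichman, Williams and Wu \cite{LRWW} computed the inner product modulo $2$ with nearly quadratically fewer sigmoid gates than threshold gates. They use unrestricted real weights and growing depth, whereas Theorem~\ref{thm:three} uses three weight values and three layers.

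That machine arithmetic is a source of non-linearity was observed by Foerster \cite{Foe}, and \cite{AHK} already uses saturation to compute one binary conjunction in a node. Hwang, Park, Lee and Park \cite{HPLP,PHLP} prove that floating-point networks represent essentially all floating-point functions, most recently under arbitrary summation orders. Li, Liu, Zhou and Ma \cite{LLZM} place left-to-right summation at constant precision in $\mathsf{AC}^0$ and leave tree-shaped summation to future work. Exact summation followed by one rounding is another common convention; see Chiang \cite{Chiang}. We know of no earlier translation with polynomially fewer than $s$ nodes at constant delay and fixed precision, apart from those that go through the full table.

We restructure formulae by the methods of Spira \cite{Spira}, Brent \cite{Brent}, and Gazit, Miller and Teng \cite{GMT}. Theorem~\ref{thm:seth} combines two ideas of Williams: splitting the variables of a satisfiability instance \cite{W05}, and evaluating threshold circuits on many inputs by rectangular matrix multiplication \cite{W14}.

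\section{Preliminaries}

We recall the parts of \cite{AHK} that we need. We write $[k]=\{1,\dots,k\}$, and logarithms are in base $2$.

\subsection{Boolean networks}

A \textbf{Boolean system} with $n$ positions has a \textbf{transition function} $F\colon\{0,1\}^n\to\{0,1\}^n$. Some positions are \textbf{input positions} and the others have fixed initial values. An input thus determines a state $x^0$, and we set $x^{t+1}=F(x^t)$. Round $t$ is an \textbf{output round} if $x^t$ has a $1$ in some designated \textbf{attention position}. Alternatively, an external \textbf{attention function} assigns a set of output rounds to each input. The output in such a round is the restriction of $x^t$ to the designated \textbf{print positions}.

A \textbf{$\BNL$-program} is a Boolean system whose positions are predicates $X_1,\dots,X_n$ and whose transition function is given by rules $X_i\colonminus\psi_i$. Each $\psi_i$ is built from $\top$ and the predicates by $\neg$ and $\land$, with $\bot$ and $\lor$ as abbreviations. The \textbf{size} $s$ counts the occurrences of $\top$, $\neg$, $\land$ and predicates, so $s\ge n$. A \textbf{self-feeding circuit} is a Boolean system whose transition function is given by a circuit. Its size is the number of gates, including input gates. In this article self-feeding circuits have fan-in at most $2$.

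By a \textbf{formula} we mean a tree of $\land$- and $\lor$-gates of any positive fan-in, whose leaves are literals or constants. Each $\psi_i$ becomes a formula when we push negations to the leaves and merge adjacent gates of the same kind. The largest height of these formulae is the \textbf{alternation depth} of the program. In a \textbf{DNF program}, each $\psi_i$ is a disjunction of \textbf{terms}, i.e., of conjunctions of literals. Such a program has alternation depth at most $2$.

\subsection{Neural networks}\label{sec:nn}

Let $\fF$ be any of the floating-point formats of \cite{AHK}. It is a finite set of rationals that is closed under negation and contains $0$ and $1$. Let $M=\max\fF$. The operations are $x\oplus y=\rd(x+y)$ and $x\otimes y=\rd(xy)$, where $\rd$ is the rounding to nearest of the format. Outside Section~\ref{sec:round}, our constructions use only two properties of $\rd$. It fixes the elements of $\fF$, and it \textbf{saturates}: numbers above $M$ go to $M$, and numbers below $-M$ go to $-M$.

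The \textbf{pairwise sum} $\SUM(z_1,\dots,z_k)$ is computed by appending zeros until the length is a power of two, and then evaluating the perfect binary tree of $\oplus$-operations over this list. The empty sum is $0$.

A \textbf{neural network} is a directed graph with linearly ordered nodes. Each edge has a weight in $\fF$, possibly zero. Each node $v$ has a bias $b_v\in\fF$ and an activation function $\alpha_v\colon\fF\to\fF$. In round $0$ the input nodes hold the input and the other nodes hold fixed values. If $v$ has in-neighbours $u_1<\dots<u_k$ with weights $w_1,\dots,w_k$, then its value in round $t+1$ is
\[
g_{t+1}(v)=\alpha_v\bigl(b_v\oplus\SUM(g_t(u_1)\otimes w_1,\dots,g_t(u_k)\otimes w_k)\bigr).
\]
The network outputs the values of its output nodes whenever some attention node is at or above its threshold, or else in the rounds given by an attention function. An \textbf{$\alpha$-network} uses $\alpha$ at every node. An \textbf{exactly summing network} is defined in the same way, but with $\rd(z_1+\dots+z_k)$ in place of $\SUM(z_1,\dots,z_k)$.

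We call $\alpha$ \textbf{admissible} if there are $\xi_0,\xi_1\in\fF$ such that
\[
|\xi_1-\xi_0|=M,\qquad\alpha(\xi_0)=0,\qquad\alpha(\xi_1)\ge1.
\]
This is Case~2 of Axiomatization~(A) in \cite{AHK}, with the non-zero value taken to be positive. In every format, $\ReLU$, the Heaviside function and the identity are admissible with $\xi_0=0$ and $\xi_1=M$. So is any approximation of $\tanh$ that maps $0$ to $0$ and $M$ to $1$.

\subsection{Equivalence}

A network is \textbf{equivalent} to a Boolean system with \textbf{delay} $T$ if there is an injection $\sigma\colon\{0,1\}\to\fF$ with the following property. For each input $\mathbf i$, the network on input $\sigma(\mathbf i)$ outputs exactly in the rounds $Tt$, where $t$ is an output round of the system on input $\mathbf i$, and its output is then the image under $\sigma$ of the output of the system. Either both use attention positions (nodes), or both use attention functions. This is the equivalence of \cite{AHK} with no precomputation rounds.

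\section{Boolean logic with saturating addition}

In this section we show that one node can evaluate a whole formula, and that many such nodes can share their in-neighbours. Since the summands will always be $-M$, $0$ or $M$, we first introduce a circuit model that hides the format.

\subsection{Ternary circuits}

For $x,y\in\{-1,0,1\}$ let $x\boxplus y=\max\{-1,\min\{1,x+y\}\}$. Define $S(z_1,\dots,z_k)$ like $\SUM$, with $\boxplus$ in place of $\oplus$. A \textbf{ternary circuit of depth $D\ge1$} consists of linearly ordered layers of gates $V_0,\dots,V_D$, where $V_0$ holds the input bits and $V_D$ the output bits. A gate in $V_j$ with $j\ge1$ has a bias $b\in\{0,1\}$ and in-neighbours $u_1<\dots<u_k$ in $V_{j-1}$, with weights $w_i\in\{-1,0,1\}$. Its value is
\[
b+S(w_1u_1,\dots,w_ku_k),
\]
and we require this value to be $0$ or $1$ on every input of the circuit.

Three kinds of gates are called \textbf{elementary}: constants ($k=0$), negations ($k=1$, $b=1$, $w_1=-1$), and disjunctions ($b=0$ and all weights $1$). A disjunction with $k=1$ copies a bit.

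Informally, we obtain a recurrent network by bending a ternary circuit into a ring. The ring carries $D$ computations at once, and we use an extra bit to keep all but one of them at zero. For $F\colon\{0,1\}^n\to\{0,1\}^n$, define $\widehat F\colon\{0,1\}^{n+1}\to\{0,1\}^{n+1}$ by
\[
\widehat F(x,e)=(F_1(x)\land e,\ \dots,\ F_n(x)\land e,\ e).
\]

\begin{lemma}\label{lem:ring}
Let $\alpha$ be admissible, and let $\Lambda$ be a Boolean system with transition function $F$. If a ternary circuit of depth $D$ with $N$ gates and $L$ edges computes $\widehat F$, then $\Lambda$ has an equivalent $\alpha$-network with at most $N$ nodes, $L$ edges and delay $D$. If all gates are elementary, then the network behaves in the same way under exact summation.
\end{lemma}
\begin{proof}
Let $\mu=\xi_1-\xi_0\in\{-M,M\}$, and let $\sigma(b)=\alpha(\xi_b)$ for $b\in\{0,1\}$. Turn every gate into a node, replacing each weight $w$ by $w\mu$ and each bias $b$ by $\xi_b$.

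Consider a gate whose in-neighbours have the values $u_1,\dots,u_k$ on some input of the circuit, and whose own value is then $z$. Since $\sigma(0)=0$ and $\sigma(1)\ge1$, we have $\sigma(u_i)\otimes w_i\mu=w_iu_i\mu$. Also $x\mu\oplus y\mu=(x\boxplus y)\mu$ for all $x,y\in\{-1,0,1\}$. So if the in-neighbours of the node hold the values $\sigma(u_i)$, its pairwise sum is $(z-b)\mu$. Adding $\xi_b$ gives exactly $\xi_z$, and the node takes the value $\sigma(z)$. For an elementary gate the non-zero summands are all equal, so exact summation gives the same result.

Now identify the $i$th node of $V_D$ with the $i$th node of $V_0$ for all $i$, and order the nodes layer by layer. The first $n$ nodes of $V_0$ inherit their roles from the positions of $\Lambda$, with initial values translated by $\sigma$. Attention nodes get the threshold $\sigma(1)$. The node for $e$ starts with $\sigma(1)$. Each node in $V_1,\dots,V_{D-1}$ starts with the encoding of its value on the all-zero input.

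Let $0\le j<D$. In round $Dt+j$ the layer $V_j$ encodes its values on the input $(x^t,1)$, and in all other rounds it encodes its values on the all-zero input. This follows by induction on the round, since $\widehat F(x^t,1)=(x^{t+1},1)$ and $\widehat F$ fixes the all-zero string. Thus the first $n$ nodes of $V_0$ hold $\sigma(x^t)$ in round $Dt$ and zeros in between, which gives the required output rounds and outputs. If $\Lambda$ has an attention function, we multiply its output rounds by $D$.
\end{proof}

\subsection{Formulae as sums}

A \textbf{letter} is a product $w\lambda$, where $w\in\{-1,0,1\}$ and $\lambda$ is a literal or the constant $1$. A \textbf{word} is a list of letters whose length is a power of two. Its value under a truth assignment is obtained by applying $S$ to the values of the letters. For $b\in\{0,1\}$, a word is a \textbf{$b$-representation} of a formula $\varphi$ if its value is always $\varphi-b$.

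Appending zeros to a word does not change its value. If two words have the same length and the values $x$ and $y$, then their concatenation has the value $x\boxplus y$. Since $\varphi\boxplus(-1)=\varphi-1$ and $(\varphi-1)\boxplus1=\varphi$, we can \textbf{convert} a $b$-representation into a $(1-b)$-representation of twice the length. A literal $\lambda$ has the representations $\lambda$ and $-(\neg\lambda)$ of length $1$, and constants also have representations of length $1$.

Let $\cost(\varphi)=1$ if $\varphi$ is a leaf, and let $\cost(\varphi)=4\sum_i\cost(\varphi_i)$ if $\varphi$ is a gate with children $\varphi_i$. A formula of height $a$ with $m$ leaves has cost at most $4^am$. Negating a formula by De Morgan's laws preserves its cost.

\begin{lemma}\label{lem:cost}
For both $b\in\{0,1\}$, every formula $\varphi$ has a $b$-representation of length at most $\cost(\varphi)$.
\end{lemma}
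\begin{proof}
We use induction, and leaves were treated above. Let $\varphi=\bigvee_i\varphi_i$. Concatenate $0$-representations of the children in order of non-increasing length, and pad with zeros to the next power of two. The resulting length is at most $2\sum_i\cost(\varphi_i)$. The word of each child starts at an offset divisible by its length, so it occupies a full subtree of the summation tree. These subtrees have the values $\varphi_i$, and $\boxplus$ is disjunction on $\{0,1\}$. Hence we have a $0$-representation of $\varphi$, and converting it gives a $1$-representation of length at most $\cost(\varphi)$.

For a conjunction we start from $1$-representations instead. On $\{-1,0\}$ the operation $\boxplus$ is the minimum, so the padded concatenation is a $1$-representation of $\varphi$, which we then convert.
\end{proof}

For deep formulae we adapt the balancing argument of Spira and Brent \cite{Spira,Brent}.

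\begin{lemma}\label{lem:balance}
For both $b\in\{0,1\}$, every formula $\varphi$ with $m$ leaves has a $b$-representation of length at most $16m^4$.
\end{lemma}
\begin{proof}
We may assume that all gates are binary. We show by induction on $j$ that length $16^j$ suffices if $m\le2^j$. The case $m=1$ is clear, so let $m\ge2$.

Choose a lowest gate $\gamma$ with more than $m/2$ leaves below it. Its children $g$ and $h$ have at most $m/2$ leaves each. Let $f_0$ and $f_1$ be obtained from $\varphi$ by replacing $\gamma$ with the constant $0$ or $1$, respectively. They have at most $\lceil m/2\rceil\le2^{j-1}$ leaves. Hence $g,h,f_0,f_1$ all have both representations of length $\ell=16^{j-1}$.

As all gates are monotone, $f_0\le f_1$. Put $t=f_0\boxplus(f_1-1)$. If $t=1$ then $\varphi=1$, if $t=-1$ then $\varphi=0$, and if $t=0$ then $\varphi=\gamma$. Checking these three cases gives
\[
\begin{aligned}
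\bigl(t\boxplus((g-1)\boxplus(h-1))\bigr)\boxplus1&=\varphi&&\text{if }\gamma=g\land h,\\
\bigl(t\boxplus(g\boxplus h)\bigr)\boxplus(-1)&=\varphi-1&&\text{if }\gamma=g\lor h.
\end{aligned}
\]
Either left-hand side is the value of a word of length $8\ell$. Padding or converting this word gives both representations with length $16\ell$.
\end{proof}

\subsection{Sharing the summands}

A gate that evaluates a word needs a different in-neighbour for each letter, in the right order. The next lemma is where nodes are saved: a single layer can serve any number of words.

\begin{lemma}\label{lem:share}
Let $\varphi_1,\dots,\varphi_r$ be formulae over $k$ variables, each with a $0$-representation of length at most $\ell$. Then $(\varphi_1,\dots,\varphi_r)$ is computed by a ternary circuit of depth $2$ with
\begin{enumerate}
\item $|V_1|=(2k+1)\ell$, and also by one with
\item $|V_1|\le r\ell$.
\end{enumerate}
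\end{lemma}
\begin{proof}
For the first claim, let $V_1$ consist of all pairs $(j,\lambda)$, where $j\in[\ell]$ and $\lambda$ is a literal or $1$. Order the pairs lexicographically, and let $(j,\lambda)$ be an elementary gate that computes $\lambda$. The output gate for a word $w_1\lambda_1,w_2\lambda_2,\dots$ has bias $0$ and the in-neighbours $(1,\lambda_1)<(2,\lambda_2)<\cdots$, with the weights $w_1,w_2,\dots$. Its value is the value of the word. For the second claim, give each letter of each word its own gate in $V_1$, in the order of the letters.
\end{proof}

\section{From BNL to NN with constant delay}

In this section we cut the rules of a program into pieces and evaluate each piece in one node. Large pieces make the shared layer of Lemma~\ref{lem:share} large, while small pieces are numerous, and we balance these two costs. A \textbf{decomposition} of a formula $\varphi$ consists of a formula $\theta$, the \textbf{skeleton}, whose leaves are distinct new variables, and of one formula, a \textbf{piece}, for each of these variables. Substituting the pieces into $\theta$ must give a formula equivalent to $\varphi$.

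\subsection{Bounded alternation}

\begin{lemma}\label{lem:cut}
Let $\ell\ge1$. Every formula $\varphi$ has a decomposition whose pieces have cost at most $8\ell$ and whose skeleton has cost at most $1+7\cost(\varphi)/\ell$.
\end{lemma}
\begin{proof}
Call a formula \emph{heavy} if its cost exceeds $\ell$, and \emph{light} otherwise. A light formula is a single piece. For heavy $\varphi$ we construct, by induction, a skeleton $\theta$ with $\cost(\theta)\le7\cost(\varphi)/\ell-2$.

The root of $\varphi$ is a gate. Let $A$ and $H$ be the total costs of its light and heavy children, so that $\cost(\varphi)=4(A+H)$. Group the light children greedily into bundles of total cost at most $2\ell$, all but one of which have total cost above $\ell$. There are at most $A/\ell+1$ bundles. Each bundle, joined by a gate of the same kind as the root, is a piece of cost at most $8\ell$. Let $\theta$ be a gate of that kind too. Its children are one leaf for each bundle and the skeletons of the heavy children of $\varphi$.

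If there is no heavy child, then $\cost(\theta)\le\cost(\varphi)/\ell+4$, which suffices because $\cost(\varphi)>\ell$. Otherwise
\[
\cost(\theta)\le4\,(A/\ell+1+7H/\ell-2)\le7\cost(\varphi)/\ell-4.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:three}
For any admissible $\alpha$, a $\BNL$-program with $n$ predicates, size $s$ and alternation depth $a$ has an equivalent $\alpha$-network with $\ordo(2^a\sqrt{ns})$ nodes, $\ordo(4^as)$ edges and delay $3$.
\end{theorem}
\begin{proof}
Let $F$ be the transition function and $k=n+1$. The function $\widehat F$ is given by $k$ formulae over $k$ variables, whose total cost $W$ satisfies $k\le W\le4^{a+1}s+4n+1$. Put $\ell=\lceil\sqrt{W/k}\,\rceil$ and decompose these formulae by Lemma~\ref{lem:cut}. By Lemma~\ref{lem:cost}, the $k$ skeletons have $0$-representations with at most $k+7W/\ell$ letters altogether.

For each of these letters $w\lambda$ we put one gate into $V_2$, in the order of the letters. This gate must compute $\lambda$, which stands for a piece, the negation of a piece or the constant $1$. In each case it is a formula of cost at most $8\ell$ over the $k$ original variables. By Lemmas~\ref{lem:cost} and~\ref{lem:share}(1), a single layer $V_1$ with $8\ell(2k+1)$ gates serves all of $V_2$. The layer $V_3$ has one gate for each skeleton. It has bias $0$ and reads the gates of the letters $w\lambda$ of its word, with the weights $w$.

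This circuit computes $\widehat F$. It has $\ordo(k\ell+W/\ell)=\ordo(\sqrt{kW})=\ordo(2^a\sqrt{ns})$ gates. Each gate in $V_1$ has at most one incoming edge, and each gate in $V_2$ has at most $8\ell$ incoming edges and one outgoing edge. So there are $\ordo(k\ell+W)=\ordo(4^as)$ edges. Lemma~\ref{lem:ring} completes the proof.
\end{proof}

For bounded $a$, the construction takes polynomial time.

\begin{remark}\label{rem:dense}
The circuit can be made fully connected between consecutive layers. In $V_1$, pad the groups of gates with a common index $j$ by constants, so that their common size is a power of two. In $V_2$, list the words in order of non-increasing length. Now add all missing edges with weight $0$. A gate of $V_1$ still has at most one non-zero summand. For a gate of $V_2$, each group is a full subtree with at most one non-zero summand. For a gate of $V_3$, its word is a full subtree and all other summands are zero. Hence no value changes. The circuit is then an ordinary feedforward network with two hidden layers.
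\end{remark}

\subsection{Arbitrary programs}

For deep formulae we measure pieces by their number of leaves. The following lemma is a form of the tree partition in \cite{GMT}.

\begin{lemma}\label{lem:contract}
Let $m$ be a positive integer. Every formula with $R$ leaves has a decomposition whose pieces have at most $3m$ leaves and whose skeleton has at most $\max\{1,7R/m\}$ leaves.
\end{lemma}
\begin{proof}
We may assume that the gates are binary and that $R>m$. Call a gate \emph{large} if it has more than $m$ leaves below it. At most $R/m$ large gates have no large child. Each of these has at most $2m$ leaves and becomes a piece. At most $R/m$ gates have two large children, and these stay in the skeleton.

The remaining large gates have exactly one large child, and they form at most $2R/m$ maximal paths. Each of them has a side child with at most $m$ leaves. Cut each path greedily into segments whose side children have at most $2m$ leaves in total, and more than $m$ leaves except in the last segment. This gives at most $3R/m$ segments. A segment is a monotone function of the value $z$ that enters it from below. It therefore equals $f_0\lor(f_1\land z)$, where $f_b$ is the segment with the constant $b$ in place of $z$. We make $f_0$ and $f_1$ pieces; they have at most $2m+1$ leaves. Altogether there are at most $R/m+6R/m$ pieces.
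\end{proof}

\begin{theorem}\label{thm:general}
For any admissible $\alpha$ and any fixed $\varepsilon>0$, a $\BNL$-program with $n$ predicates and size $s$ has an equivalent $\alpha$-network with $\ordo(n^{1/5}s^{4/5+\varepsilon})$ nodes and delay $\ordo(1)$.
\end{theorem}
\begin{proof}
We may assume $s\ge2$. The function $\widehat F$ is given by $n+1$ formulae with $\ordo(s)$ leaves in total. We work in stages. Each stage decomposes the current formulae by Lemma~\ref{lem:contract} and evaluates the pieces in two new layers. The next stage continues with the skeletons, whose variables are the gates just added.

In the first stage, let $m=\lceil(s/n)^{1/5}\rceil$. The number of pieces is $r=\ordo(n+s/m)=\ordo(n^{1/5}s^{4/5})$. By Lemmas~\ref{lem:balance} and~\ref{lem:share}(1), they are computed from a shared layer of $\ordo(nm^4)=\ordo(n^{1/5}s^{4/5})$ gates.

In all later stages, let $m=7\lceil s^{\varepsilon/4}\rceil$. A formula with $R$ leaves is then replaced by one with at most $\max\{1,R/\lceil s^{\varepsilon/4}\rceil\}$ leaves. So no stage has more than $r$ pieces, and by Lemmas~\ref{lem:balance} and~\ref{lem:share}(2) each stage uses $\ordo(rm^4)=\ordo(rs^\varepsilon)$ gates. After $\ordo(1+1/\varepsilon)$ stages every skeleton is a single leaf, and the last layer holds the values of $\widehat F$. Now apply Lemma~\ref{lem:ring}.
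\end{proof}

\subsection{Avoiding overflow}\label{sec:round}

In IEEE arithmetic an overflow produces an infinite value. For DNF programs we can avoid overflow altogether, by letting one rounding error decide each term.

\begin{theorem}\label{thm:round}
There is an absolute constant $C$ such that the following holds. Let $\Lambda$ be a DNF program with $n$ predicates and size $s$. Let $\fF$ be a binary format with $p$ significant bits, where $2^p\ge8(n+1)$ and $M\ge Cn(s+2^p)$. Then $\Lambda$ has an equivalent $\ReLU$-network over $\fF$ with at most $C\sqrt{ns}$ nodes and delay $4$, in which no operation overflows on any encoded input.
\end{theorem}
\begin{proof}
We encode bits by $0$ and $1$. Let $k=n+1$ and $\ell=\lceil\sqrt{s/n}\,\rceil$. Write the components of $\widehat F$ in DNF, with $\ordo(s)$ literals in total and between $1$ and $k$ literals in each term. Let $U$ be the power of two with $4k\le U<8k$, and let $B=2^{p-1}U$. Then $B$ and $B+U$ are adjacent floats.

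We now allow arbitrary floats as coefficients of letters, and evaluate words by $\SUM$. For a term $\lambda_1\land\dots\land\lambda_r$, start with the word
\[
U/2+1,\ -2(\neg\lambda_1),\ \dots,\ -2(\neg\lambda_r),
\]
padded with zeros. All its partial sums are integers of absolute value at most $U\le2^p$, so they are exact. The total lies in $(U/2,U)$ if the term is true, and in $(0,U/2)$ if it is false. Double the length to add $B$. After rounding, the result is $B+U$ or $B$, respectively. Double the length again to add $-B$. We obtain a word of length at most $16r$ whose value is $U$ if the term is true and $0$ otherwise.

Call a term \emph{long} if $r>\ell$. Group the other terms of each component greedily into bundles with at most $2\ell$ literals, all but one of which have more than $\ell$ literals. There are $\ordo(n+s/\ell)$ bundles and long terms. Concatenating as in Lemma~\ref{lem:cost} gives each bundle a word of length at most $64\ell$. Rounding is monotone, so the value of this word is $0$ if all terms of the bundle are false, and lies in $[U,64\ell U]$ otherwise.

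The first layer is the shared layer of Lemma~\ref{lem:share}(1), with $64\ell(2k+1)$ nodes. The second layer has a node for each bundle, which evaluates its word. It also has a node for each long term, which has bias $1$ and reads the negated literals with weight $-1$, and so computes the term. The third layer has a node for each component, which has bias $1$ and reads the bundles and long terms of that component with weight $-1$. Its sum is $0$ if the component is false and at most $-1$ otherwise, so it computes the negation of the component. The fourth layer negates this value.

These layers compute $\widehat F$ with $\ordo(n\ell+s/\ell)=\ordo(\sqrt{ns})$ nodes. A third-layer node has $\ordo(s/\ell)$ summands, each of absolute value $\ordo(\ell U)$. By monotonicity of rounding, and since powers of two are exact, its partial sums are $\ordo(sU)$ in absolute value. Hence all intermediate values are $\ordo(n(s+2^p))$, and nothing overflows if $C$ is large enough. We close the ring and initialize it as in the proof of Lemma~\ref{lem:ring}.
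\end{proof}

\section{The optimal number of nodes}\label{sec:opt}

In this section the delay is unrestricted. For the upper bound, the weights store the program as a table, as in \cite{HH94,HH96}, and a machine with little memory interprets it.

\begin{lemma}\label{lem:advice}
Fix a deterministic Turing machine with a read-only tape and a work tape, and let $\alpha$ be admissible. Let $\Lambda$ be a Boolean system with transition function $F\colon\{0,1\}^n\to\{0,1\}^n$, and let $\pi\in\{0,1\}^B$. Suppose that, given $\pi$ on the read-only tape and any $x\in\{0,1\}^n$ on the work tape, the machine stays within $\pi$ and within $k\ge n$ work cells, and halts within $\tau\ge1$ steps with $F(x)$ in the first $n$ cells. Then $\Lambda$ has an equivalent $\alpha$-network with $\ordo(k+\sqrt B+\log\tau)$ nodes and delay $\ordo(\tau)$, under either kind of summation.
\end{lemma}
\begin{proof}
Let $P$ be the least power of two with $P\ge\tau+2$. Arrange $\pi$ in a square table with $\lceil\sqrt B\,\rceil$ rows and columns. We define a Boolean system $\Lambda'$ whose state has three parts: the positions $X$ of $\Lambda$ with their original roles, a binary counter modulo $P$ that starts at $0$, and a configuration of the machine. The configuration consists of the control state, the $k$ work cells, a one-hot register for the work head, and two one-hot registers $(\mathit{row}_i)$ and $(\mathit{col}_j)$ for the position of the other head in the table.

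In each round the counter is incremented. If the counter is $0$, the configuration is replaced by the initial configuration on $X$. Otherwise it is replaced by its successor, with halting configurations left unchanged. If the counter is $P-1$, then $X$ is replaced by the first $n$ work cells, and otherwise by zeros. Thus $X$ holds $x^t$ in round $Pt$ and zeros in all other rounds. So $\Lambda'$ reproduces the outputs of $\Lambda$ with delay $P$, after rescaling the attention function if there is one.

The transition function of $\Lambda'$ has a circuit of constant depth and unbounded fan-in with $\ordo(k+\sqrt B+\log\tau)$ gates. Indeed, the scanned bit of $\pi$ is
\[
\bigvee_j\Bigl(\mathit{col}_j\land\bigvee_{i\,:\,\pi(i,j)=1}\mathit{row}_i\Bigr),
\]
which takes $\ordo(\sqrt B)$ gates. The scanned work symbol takes $\ordo(k)$ gates. The carries of the counter and the two tests on it take $\ordo(\log P)$ gates. Every new state bit is a function of constantly many old bits and constantly many of these signals.

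Add the conjunctions with $e$, express all conjunctions by disjunctions and negations, and insert copies to make the circuit layered. Since the depth is constant, the number of gates grows by a constant factor. All gates are now elementary, and we apply Lemma~\ref{lem:ring} to $\Lambda'$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha$ be admissible and $n\ge2$. The following hold under either kind of summation.
\begin{enumerate}
\item A $\BNL$-program with $n$ predicates and size $s$ has an equivalent $\alpha$-network with $\ordo(n+\sqrt{s\log n})$ nodes and delay polynomial in $s$.
\item A self-feeding circuit with $n$ positions and size $s$ has an equivalent $\alpha$-network with $\ordo(n+\sqrt{s\log s})$ nodes and delay $2^{\ordo(n+\sqrt{s\log s})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $\pi$ list the bodies of the rules in postfix notation, so that $B=\ordo(s\log n)$. In each conjunction, write the operand with more leaves first, as in \cite{SU}. The second operand then has at most half of the leaves, so a stack of $1+\log s$ bits suffices for evaluation. The machine also stores $x$, the bits of $F(x)$ found so far and a few indices of predicates. Hence $k=\ordo(n+\log s)$ and $\tau$ is polynomial in $s$. Apply Lemma~\ref{lem:advice}.

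For the second claim, let $\pi$ describe the circuit in $B=\ordo(s\log s)$ bits. By \cite[Theorem~1.2]{Shal}, given read-only access to a circuit of size $s$ and fan-in $2$ and to its input, one can compute its value in space $\ordo(\sqrt{s\log s})$. We do this for each output gate in turn, which gives $k=\ordo(n+\sqrt{s\log s})$. The machine halts, so $\tau$ is at most its number $2^{\ordo(k)}$ of configurations. Apply Lemma~\ref{lem:advice} again.
\end{proof}

For the lower bounds, we associate a Boolean system $\Lambda[f]$ with each $f\colon\{0,1\}^n\to\{0,1\}$. It has input predicates $X_1,\dots,X_n$, a print predicate $Y$ that starts at $0$, and an attention predicate $A$ that starts at $1$. Its rules are
\[
X_i\colonminus X_i,\qquad Y\colonminus f(X_1,\dots,X_n),\qquad A\colonminus A.
\]
On input $x$ it outputs $f(x)$ in every round $t\ge1$. The next proof is a counting argument, in which we must also rule out that the delay itself encodes $f$.

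\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $n\le s\le2^{\sqrt n}$. The following hold for any fixed format, for arbitrary activation functions and delays, and under either kind of summation.
\begin{enumerate}
\item There is a DNF program with $n+2$ predicates and size $\ordo(s)$ such that every equivalent network has $\Omega(n+\sqrt{s\log n})$ nodes.
\item There is a self-feeding circuit with $n+2$ positions and size $\ordo(s)$ such that every equivalent network has $\Omega(n+\sqrt{s\log s})$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
Let a network with at most $N$ nodes be equivalent to $\Lambda[f]$ with delay $T$. It has $n$ input nodes, so $N\ge n$. Put $K=(|\fF|^N)!$. Every run is periodic from round $K$ on, with a period that divides $K$. Hence the states in rounds $K$ and $KT$ coincide, and on input $\sigma(x)$ the output node holds $\sigma(f(x))$ in round $K$. So $f$ is determined by the network and $\sigma$, without reference to $T$.

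There are $|\fF|+1$ choices for each potential edge. There are constantly many choices for $\sigma$, and for the bias, activation function, initial value and role of each node. Hence only $2^{\ordo(N^2)}$ functions $f$ arise in this way. Among any $2^B$ functions, some function therefore requires $N=\Omega(n+\sqrt B)$.

For the first claim, let $k=\lfloor\sqrt n\rfloor$ and $r=\lfloor s/k\rfloor$. Fix $k$ disjoint groups of $k$ variables, and consider the $k^k$ terms that contain one unnegated variable from each group. A disjunction of $r$ such terms gives a program of size $\ordo(s)$. Different sets of terms give different functions, because setting just the variables of one term to $1$ satisfies no other term. So we may take
\[
B=\log\binom{k^k}{r}\ge r\,(k\log k-\log r)\ge r\,(k\log k-\sqrt n)=\Omega(s\log n).
\]

For the second claim, let $k=\lfloor\log(s\log s)\rfloor\le n$. By Lupanov's theorem \cite{Lup}, every Boolean function of $k$ variables has a circuit of fan-in $2$ with $\ordo(2^k/k)=\ordo(s)$ gates. So we may take $B=2^k=\Omega(s\log s)$.
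\end{proof}

\section{Results for exact summation}

In this section we show, conditionally, that exactly summing networks cannot have both few nodes and small delay. Informally, fast matrix multiplication evaluates such a network on many inputs at an average cost close to its number of \emph{nodes} per round. A small and fast network for a suitable DNF would then speed up exhaustive search.

\textbf{SETH} \cite{IP} states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulae with $v$ variables cannot be decided in time $\ordo(2^{(1-\delta)v})$. \textbf{Non-uniform SETH} is the same statement with Boolean circuit size in place of time.

We use the following theorem of Lotti and Romani \cite{LR}. For every $\eta>0$ there is an integer $\kappa\ge1$ such that an $N\times N$ matrix and an $N\times N^\kappa$ matrix over $\mathbb Q$ can be multiplied with $\ordo(N^{\kappa+1+\eta})$ arithmetic operations. As usual, this is achieved by applying a fixed bilinear algorithm recursively. On integer matrices the intermediate numbers are therefore only $\ordo(\log N)$ bits longer than the entries.

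\begin{theorem}\label{thm:seth}
Let $\varepsilon,c>0$. Suppose that every DNF program with $n$ predicates and size $s$ has an equivalent exactly summing network with $N$ nodes and delay $T$, where $NT\le cn^cs^{1-\varepsilon}$. Then non-uniform SETH is false. If the network and $T$ are computable from the program in polynomial time, then SETH is false.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. Take $\kappa$ from the theorem of Lotti and Romani with $\eta=\varepsilon$, and fix a positive rational $\delta<1/(\kappa+1)$. Let $k$ be arbitrary, let $v$ be large, and put $\ell=\lfloor\delta v\rfloor$. Below, the polynomials $\poly(v)$ may depend on $k$, but $\delta$ does not.

Let $\mathcal D$ be the set of all clauses with at most $k$ literals over $y_1,\dots,y_\ell$, including the empty clause. With one variable $Z_D$ for each $D\in\mathcal D$, define the DNF
\[
f=\bigvee_{y\in\{0,1\}^\ell}\ \bigwedge_{D\in\mathcal D,\ D(y)=0}Z_D .
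\]
The program $\Lambda[f]$ has $\poly(v)$ predicates and size at most $2^\ell\poly(v)$. So it has an equivalent exactly summing network with $NT\le2^{(1-\varepsilon)\ell}\poly(v)$. This network depends only on $k$ and $v$.

Let $\chi(x,y)$ be a $k$-CNF formula, where $x$ consists of $v-\ell$ variables. Write each of its clauses as $C\lor D$, with $C$ over $x$ and $D\in\mathcal D$. Let $z_D(x)=1$ if $x$ satisfies $C$ for every clause $C\lor D$ of $\chi$ with this particular $D$, and let $z_D(x)=0$ otherwise. Then $\chi(x,y)$ holds exactly when $z_D(x)=1$ for all $D$ with $D(y)=0$. Hence $\chi$ is satisfiable if and only if $f(z(x))=1$ for some $x$. To decide this, it suffices to run the network for $T$ rounds on all $2^{v-\ell}$ inputs $\sigma(z(x))$.

Consider one round. For each $a\in\fF$ define two matrices. The entry $W_a(u',u)$ is $a\otimes w$ if there is an edge of weight $w$ from $u$ to $u'$, and $0$ if there is no edge. The entry $I_a(u,x)$ is $1$ if the node $u$ currently holds $a$ in the run for $x$, and $0$ otherwise. The exact sums of all nodes in all runs are the entries of $\sum_aW_aI_a$. After scaling by a common denominator of $\fF$, these are products of integer matrices with bounded entries.

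For large $v$ we have $N^\kappa\le2^{\kappa\ell}\le2^{v-\ell}$. Splitting each $I_a$ into blocks of $N^\kappa$ columns, we compute the products in time $2^{v-\ell}N^{1+\varepsilon}\poly(v)$. Rounding, adding the bias and applying the tabulated activation function take time $\poly(v)$ for each entry. All $T$ rounds together thus take time
\[
2^{v-\ell}(NT)^{1+\varepsilon}\poly(v)\le2^{v-\varepsilon^2\ell}\poly(v)=\ordo\bigl(2^{(1-\varepsilon^2\delta/2)v}\bigr).
\]
The sequence of operations does not depend on $\chi$. With the network built in, we therefore obtain Boolean circuits of this size for every $k$, which contradicts non-uniform SETH.

If the network is computable in time $\ordo(s^{c'})$, we also require $\delta\le1/(2c')$. Constructing it then takes time $2^{v/2}\poly(v)$, and we obtain an algorithm that contradicts SETH.
\end{proof}

The proof loses only a factor polynomial in $|\fF|$. It therefore also covers formats with $\ordo(n\log s)$ elements, which suffice for Theorem~\ref{thm:round}. So the separation between the two kinds of summation does not depend on overflow.

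We end with two consequences that do not mention programs. Equivalence between two networks is defined as before, except that $\sigma$ now encodes each float by a string of floats of fixed length, as in \cite{AHK}. The \textbf{pairwise product} of $N\times N$ matrices $A$ and $B$ over $\fF$ has the entries $\SUM(A_{i1}\otimes B_{1j},\dots,A_{iN}\otimes B_{Nj})$.

\begin{corollary}\label{cor:cons}
Assume SETH, fix a format and let $\varepsilon>0$.
\begin{enumerate}
\item No polynomial-time algorithm turns every $\ReLU$-network with $N$ nodes into an equivalent exactly summing network, given with its delay, for which the product of the number of nodes and the delay is $\ordo(N^{2-\varepsilon})$.
\item The pairwise product of $N\times N$ matrices cannot be computed in time $\ordo(N^{3-\varepsilon})$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $\varepsilon<1$. For the first claim, apply Theorem~\ref{thm:three} to a DNF program and then the supposed algorithm. The result is an exactly summing network for which the product of nodes and delay is $\ordo((ns)^{1-\varepsilon/2})$. It encodes each bit by a string of fixed length, which does not affect the proof of Theorem~\ref{thm:seth}.

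For the second claim, take $f$ from that proof, with $\delta\le1/2$ small enough that the circuit of Theorem~\ref{thm:three} for $\Lambda[f]$ can be constructed in time $2^{v/2}\poly(v)$. Make the circuit fully connected by Remark~\ref{rem:dense}. Pad its layers at the end, with zero weights, to a common width $N=2^{\ell/2}\poly(v)$. One layer is evaluated on $N$ inputs by one pairwise product, in which $A$ is $M$ times the weight matrix and $B$ holds the bits of the previous layer. Thus all the values $f(z(x))$ are found in time $2^{v-\ell}N^{2-\varepsilon}\poly(v)=2^{v-\varepsilon\ell/2}\poly(v)$. This holds for every $k$, which contradicts SETH.
\end{proof}

\section{Conclusion}

For $n\le s\le2^{\sqrt n}$, the worst-case number of nodes needed to simulate a Boolean program in a fixed format is $\Theta(n+\sqrt{s\log n})$. For rules of bounded alternation depth, pairwise summation comes within a factor $\ordo(\sqrt{n/\log n})$ of this bound with delay $3$. With exact summation and small delay, the linear dependence on $s$ in \cite{AHK} is essentially optimal unless non-uniform SETH fails. The saving concerns nodes only, as our bounds on the number of edges are not sublinear in $s$.

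Two gaps remain at constant delay. We do not know whether the factor $\sqrt n$ in Theorem~\ref{thm:three} is needed. For rules of unbounded alternation depth, we have only located the best exponent of $s$, up to factors polynomial in $n$, between $1/2$ and $4/5$. Any improvement of the exponent $4$ in Lemma~\ref{lem:balance} would narrow this interval.

\end{document}
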